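\documentclass[journal,onecolumn,letterpaper,12pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\id}{id}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{High privacy on pairs of levels breaks entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantum local differential privacy (QLDP) limits how much the output of a
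channel may depend on its input. Bhalerao, Nuradha and Leditzky showed that an
$\eps$-QLDP channel on a $d$-dimensional system must break entanglement once
$\eps\le\log\frac{d}{d-1}$. Their proof combines the second-moment formula for
Haar-random states with an eigenvalue estimate for the adjoint channel. We give
a short proof, with the same optimal constant, that needs neither ingredient.
We expand each $2\times2$ principal block of the input in Pauli matrices and
regroup the terms. This writes the channel as a finite measure-and-prepare
scheme, in which the positivity of each prepared state is a single instance of
the definition of privacy. The proof uses privacy for only $3d(d-1)$ ordered
pairs of inputs, and it also gives a slightly better bound for
$(\eps,\delta)$-QLDP channels.
\end{abstract}

\tableofcontents

\section{Introduction}

A person who hands a quantum system to an untrusted party can protect it by
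adding noise first. Differential privacy~\cite{DMNS} measures the protection by
a parameter $\eps$, with smaller values demanding more noise. The noise also
degrades any entanglement that the system carries, so one would like to know
how small $\eps$ can be before none survives.

Quantum versions of differential privacy were introduced in~\cite{ZY,AR}, and we
work in the local model of~\cite{HRF}. In this model the question was answered
by Bhalerao, Nuradha and Leditzky~\cite{BNL}: for input dimension $d$, privacy
forces a channel to be entanglement-breaking exactly when
$\eps\le\log\frac{d}{d-1}$. Guan and Qin~\cite{GQ} later recovered the
threshold $\log 2$ for qubit channels in a study of parallel composition. For
general $d$, the proof in~\cite{BNL} is the only one we know of.

That proof has two parts. The first derives the reconstruction formula
$$\rho=d\int\Tr[\psi\rho]\,\bigl((d+1)\psi-I\bigr)\,\mathrm{d}\psi$$
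from the second moment of the Haar measure on pure states. The second shows
that the channel $\cN$ maps each $(d+1)\psi-I$ to a positive operator, by
diagonalizing $\cN^\dagger(M)$ for an arbitrary measurement operator $M$ and
estimating its eigenvalues. We keep the general plan of~\cite{BNL}, which is to
expand the input in operators that the channel makes positive. We use a
different expansion, for which the first part is a count of matrix entries and
the second part is the hypothesis itself.

The ingredients of our expansion are familiar from other settings. Splitting a
matrix into $2\times2$ principal blocks is the idea behind factor width
two~\cite{BCPT}, which has been applied to the separability of states with
diagonal symmetry~\cite{JM,SN}. Regrouping a Pauli expansion into
eigenprojections is a standard way to prove that noisy states are
separable~\cite{BCJLPS}. The two-level states that we measure are common in
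tomography; see~\cite{WJLL}. Finally, signed measure-and-prepare decompositions
of the identity channel are studied under the name of wire cutting, where the
constant $2d-1$ that appears below is the optimal
overhead~\cite{BPS,Pednault,HL}.

\subsection{Main results}

\noindent\textbf{An elementary proof of the threshold.}
We reprove the main theorem of~\cite{BNL} for all input and output dimensions,
including the endpoint $\eps=\log\frac{d}{d-1}$ (Theorem~\ref{thm:main}). The
proof consists of one identity, \eqref{eq:expansion}, and one inequality,
\eqref{eq:tau}. Beyond the definitions, it uses only the Pauli expansion of a
$2\times2$ matrix. It also explains the number $d-1$ in the threshold: this is
the number of $2\times2$ principal blocks that share a diagonal entry.

\medskip
\noindent\textbf{Two by-products.}
Privacy is needed only for finitely many pairs of orthogonal states, each pair
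supported on two levels of one fixed basis. For $d\ge3$ this hypothesis is
strictly weaker than the original one. Also, an $(\eps,\delta)$-QLDP channel
$\cN$ with $\eps\le\log\frac{d}{d-1}$ satisfies
$$\frac12\|\cN-\cM\|_\diamond\le\frac{(d-1)\delta}{1+(d-1)\delta}$$
for some entanglement-breaking channel $\cM$. The bound in~\cite{BNL} is
$(d-1)\delta$.

\subsection{Structure of the paper}

Section~\ref{sec:background} contains the definitions.
Section~\ref{sec:main} gives the proof, followed by the approximate version and
the example from~\cite{BNL} showing that the constant cannot be raised.
Section~\ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}

\subsection{Notation}

Let $A$ and $B$ be finite-dimensional complex Hilbert spaces, and let $\cL(A)$
be the space of operators on $A$. We assume $d=\dim A\ge2$, since a
one-dimensional system carries no entanglement. States are positive
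semidefinite operators of trace one, channels are completely positive
trace-preserving linear maps, and a POVM is a finite family of operators
$E_y\ge0$ with sum $I$. We write $\|\cdot\|_\diamond$ for the diamond norm,
which equals one on channels.

A channel $\cN\colon\cL(A)\to\cL(B)$ is \emph{entanglement-breaking} if
$(\id_R\otimes\cN)(\omega)$ is separable for every system $R$ and every state
$\omega$ on $R\otimes A$. It is \emph{measure-and-prepare} if
$\cN(\rho)=\sum_y\Tr[E_y\rho]\,\tau_y$ for a POVM $\{E_y\}$ and states
$\tau_y$. Such a channel is entanglement-breaking, because
$$(\id_R\otimes\cN)(\omega)=\sum_y\Tr_A[(I\otimes E_y)\omega]\otimes\tau_y$$
is a sum of tensor products of positive operators. The converse also
holds~\cite{HSR}, but we do not need it.

\subsection{Quantum local differential privacy}

\begin{definition}[\cite{HRF}]
Let $\eps\ge0$ and $0\le\delta\le1$. A channel $\cN$ is
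\emph{$(\eps,\delta)$-QLDP} if all input states $\rho,\sigma$ and all operators
$0\le M\le I$ satisfy
\begin{equation}\label{eq:def}
\Tr[M\cN(\rho)]\le e^\eps\Tr[M\cN(\sigma)]+\delta .
\end{equation}
When $\delta=0$, the channel is called \emph{$\eps$-QLDP}.
\end{definition}

For $\delta=0$, letting $M$ range over rank-one projections gives
$\cN(\rho)\le e^\eps\cN(\sigma)$. An $\eps$-QLDP channel with
$\eps\le\log\frac{d}{d-1}$ therefore satisfies
\begin{equation}\label{eq:privacy}
d\,\cN(\sigma)-(d-1)\,\cN(\rho)\ge0
\qquad\text{for all states }\rho,\sigma .
\end{equation}

\section{Privacy on pairs of levels breaks entanglement}\label{sec:main}

The idea is to build the input out of the differences that occur in
\eqref{eq:privacy}, treating each pair of levels as a qubit. Fix an orthonormal
basis $|1\rangle,\dots,|d\rangle$ of $A$. The identity and the Pauli matrices
on the levels $j<k$ are
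\begin{align*}
\Pi&=\kb jj+\kb kk, & X&=\kb jk+\kb kj,\\
Z&=\kb jj-\kb kk, & Y&=-i\kb jk+i\kb kj,
\end{align*}
where we suppress the dependence on $j,k$. The letter $P$ always ranges over
$X,Y,Z$, so the operators $\frac12(\Pi\pm P)$ are pure states. Given a state
$\rho$, write $\av H=\Tr[H\rho]$. The usual Pauli expansion says that the
$2\times2$ principal block of $\rho$ on these levels has
$$\text{diagonal part }\ \tfrac12\bigl(\av\Pi\Pi+\av ZZ\bigr)
\qquad\text{and off-diagonal part }\ \tfrac12\bigl(\av XX+\av YY\bigr).$$

\begin{theorem}[{\cite[Theorem~III.1]{BNL}}]\label{thm:main}
Let $d=\dim A$ and $\eps\le\log\frac{d}{d-1}$. Then every $\eps$-QLDP channel
$\cN\colon\cL(A)\to\cL(B)$ is entanglement-breaking.
\end{theorem}

\begin{proof}
Put $w_X=w_Y=d-1$ and $w_Z=1$, and let $s=2d-1$ be the sum of these weights.
Each diagonal entry of $\rho$ lies in $d-1$ of the blocks, and each
off-diagonal entry lies in one. Hence
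\begin{equation}\label{eq:expansion}
2(d-1)\rho
=\sum_{j<k}\Bigl(\av\Pi\Pi+\sum_Pw_P\av PP\Bigr)
=\frac1{2s}\sum_{j<k}\sum_{P,\pm}w_P\,\av{\Pi\pm P}\,(\Pi\pm sP),
\end{equation}
where the second equality holds because
$\sum_\pm\av{\Pi\pm P}(\Pi\pm sP)=2\av\Pi\Pi+2s\av PP$.
For each index $y=(j,k,P,\pm)$, the privacy condition \eqref{eq:privacy} gives
\begin{equation}\label{eq:tau}
\tau_y:=\cN\Bigl(\frac{\Pi\pm sP}2\Bigr)
=d\,\cN\Bigl(\frac{\Pi\pm P}2\Bigr)-(d-1)\,\cN\Bigl(\frac{\Pi\mp P}2\Bigr)\ge0,
\end{equation}
and $\Tr\tau_y=1$. Applying $\cN$ to \eqref{eq:expansion}, we get
\begin{equation}\label{eq:mp}
\cN(\rho)=\sum_y\Tr[E_y\rho]\,\tau_y,
\qquad E_y:=\frac{w_P\,(\Pi\pm P)}{2s(d-1)}\ge0 .
\end{equation}
Taking traces shows that $\sum_y\Tr[E_y\rho]=1$ for every state $\rho$, so
$\{E_y\}$ is a POVM. Thus $\cN$ is measure-and-prepare.
\end{proof}

The representation \eqref{eq:mp} is valid for every channel, with Hermitian
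operators $\tau_y$ of trace one. Under approximate privacy these operators are
nearly positive, which gives the following small improvement
of~\cite[Proposition~III.2]{BNL}.

\begin{proposition}
Let $\cN\colon\cL(A)\to\cL(B)$ be $(\eps,\delta)$-QLDP with
$\eps\le\log\frac{d}{d-1}$, and put $\eta=(d-1)\delta$. Then some
entanglement-breaking channel $\cM$ satisfies
$\frac12\|\cN-\cM\|_\diamond\le\eta/(1+\eta)$.
\end{proposition}

\begin{proof}
Applying \eqref{eq:def} to the two states $\frac12(\Pi\mp P)$ and
$\frac12(\Pi\pm P)$ gives $\Tr[M\tau_y]\ge-\eta$ for all $0\le M\le I$. So the
negative part of $\tau_y$ has trace at most $\eta$, and there is a state
$\omega_y$ with $\tau_y+\eta\omega_y\ge0$. Define the channels
$$\cK(\rho)=\sum_y\Tr[E_y\rho]\,\omega_y,
\qquad \cM=\frac{\cN+\eta\cK}{1+\eta}.$$
By \eqref{eq:mp}, $\cM$ measures $\{E_y\}$ and prepares the states
$(\tau_y+\eta\omega_y)/(1+\eta)$, so it is entanglement-breaking. The bound
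follows from $\cN-\cM=\frac{\eta}{1+\eta}(\cN-\cK)$ and
$\|\cN-\cK\|_\diamond\le2$.
\end{proof}

For completeness, we verify that the constant is optimal. The example is the
transpose-depolarizing channel used for this purpose in~\cite{BNL}.

\begin{theorem}[{\cite[Theorem~III.3]{BNL}}]
For every $\eps>\log\frac{d}{d-1}$, some $\eps$-QLDP channel on $A$ is not
entanglement-breaking.
\end{theorem}

\begin{proof}
Put $\lambda=e^\eps$ and $c=1/(1+(d-1)\lambda)$. The map
$$\cT(H)=c\bigl(\lambda\Tr[H]\,I-(\lambda-1)H^T\bigr)$$
preserves the trace. Its Choi operator $J=\sum_{j,k}\kb jk\otimes\cT(\kb jk)$
equals $c(\lambda I-(\lambda-1)F)$, where $F$ is the swap. Since $F\le I$, we
have $J\ge0$, so $\cT$ is a channel. All its output states lie between $cI$ and
$\lambda cI$, so it is $\eps$-QLDP. Finally,
$\Tr[FJ]=cd\,(d-(d-1)\lambda)<0$, whereas
$\Tr[F(\alpha\otimes\beta)]=\Tr[\alpha\beta]\ge0$ for all states
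$\alpha,\beta$. Hence $J/d$, the output of $\id\otimes\cT$ on a maximally
entangled state, is entangled.
\end{proof}

\begin{remark}
The proof of Theorem~\ref{thm:main} uses privacy only through the $3d(d-1)$
inequalities \eqref{eq:tau}. For $d\ge3$ these are strictly weaker than
$\log\frac{d}{d-1}$-QLDP. To see this, let $G=\sum_{j\ne k}\kb jk$, whose
eigenvalues are $d-1$ and $-1$, and consider the channel that reports the
outcome of the POVM $\{\frac12(I\pm G/s)\}$. On each state $\frac12(\Pi\pm P)$
the expectation of $G$ is $0$ or $\pm1$. Both outcome probabilities then lie
between $(d-1)/s$ and $d/s$, so \eqref{eq:tau} holds. However,
$\frac12(I-G/s)$ has eigenvalues $d/(2s)$ and $d/s$, so this channel is not
$\eps$-QLDP for any $\eps<\log2$.
\end{remark}

\begin{remark}
For $d=2$, identity \eqref{eq:expansion} is the well-known formula
$\rho=\frac13\sum_\psi\Tr[\psi\rho](3\psi-I)$, summed over the six Pauli
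eigenstates. A tetrahedral version of it is used for qubit inputs
in~\cite{BNL}. The two proofs extend $3\psi-I$ to higher dimensions in
different ways. In~\cite{BNL} it becomes the full-rank operator $(d+1)\psi-I$.
Here it becomes the rank-two operator $d\psi-(d-1)\psi^\perp$, where
$\psi^\perp$ is the state orthogonal to $\psi$ on the same two levels. In
particular, for $d\ge3$ our identity is not the Haar formula evaluated on a
finite $2$-design.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We derived the optimal entanglement-breaking threshold of Bhalerao, Nuradha and
Leditzky from the Pauli expansion of $2\times2$ matrices. Counting entries
fixes the weights $d-1$, $d-1$ and $1$ of the three Pauli directions. Their sum
$2d-1$ is the factor by which high privacy allows a Bloch vector to be
stretched while the output stays positive. The result is an explicit finite
measurement, depending only on $d$, from whose outcome every channel in the
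high-privacy regime can be simulated.

\end{document}
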